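\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Universal Local Statistics of Lyapunov Exponents for Products of Bounded I.I.D.\ Matrices with Ginibre Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a product of $M\sim N$ complex Ginibre matrices of size $N$, the finite-time Lyapunov exponents have local statistics between a picket fence and the sine process. Akemann, Burda and Kieburg conjectured the same for general products of operators. We prove this in the bulk for factors $A_t+\sigma G_t$. The $A_t$ are i.i.d.\ matrices of bounded norm and otherwise arbitrary law, the $G_t$ are independent complex Ginibre matrices, and $\sigma>0$ is fixed but as small as we like. At all but an arbitrarily small fraction of the indices $k$, the Lyapunov spectrum is locally equidistant as $N\to\infty$, with spacing of order $1/N$. At the same indices, the finite-time spacings for $M\sim N$ are those of Dyson's Brownian motion started from the integers. The factors enter the limit only through its time, which equals $1/[2M(\lambda_k-\lambda_{k+1})]$.
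\end{abstract}

\section{Introduction}

Transfer matrices of disordered wires, Jacobians of chaotic maps and propagators of deep networks are long products of matrices. Their Lyapunov exponents exist under mild conditions~\cite{FK}, but can rarely be computed. The usual remedy is to assume that the factors are isotropic. This assumption underlies both Newman's formula~\cite{Newman} and the DMPK equation~\cite{Beenakker}.

Akemann, Burda and Kieburg~\cite{ABK,ABK2} found the local statistics for $M$ complex Ginibre factors of size $N$. These form a picket fence for $M\gg N$ and follow the Gaussian Unitary Ensemble for $M\ll N$. For $M\sim N$ they agree with Dyson's Brownian motion (BM) from equidistant initial points~\cite{Johansson}. The link between that process and BM on the general linear group goes back to~\cite{JOC,IS}. On the basis of simulations, it was proposed in~\cite{ABK} that the same one-parameter family describes general products of operators.

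We recall what has been proved since. The critical bulk limit is rigorous for Ginibre~\cite{LWW} and truncated unitary factors~\cite{GuLiu}. At the soft edge, universality is known for a class of unitarily invariant factors~\cite{Ahn}, and real Ginibre products with $M\ll N$ are treated in~\cite{LiuZou}. Ahn and Van Peski~\cite{AVP} obtained the picket fence in solvable cases and conjectured it more widely. All these results use invariance of the factors.

For matrices with centred i.i.d.\ entries one knows the global law~\cite{IN,HJ} and the growth of a single vector~\cite{HN}. Bulk universality holds for fixed noncomposite polynomials in Wigner matrices~\cite{GHW}. For arbitrary bounded factors of fixed size, noise is known to separate the exponents~\cite{AFGQ}.

Here we add Ginibre noise of any fixed strength to an arbitrary bounded i.i.d.\ sequence of matrices. The unperturbed factors may be banded, sparse or non-normal, may have dependent entries, or may all equal one deterministic matrix. In general the product is then far from isotropic, and neither its global spectrum nor its stationary measure is known. The proof needs neither.

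\section{Qualitative Discussion}

Let $G_1,G_2,\dots$ be independent $N\times N$ matrices with independent centred complex Gaussian entries of variance $1/N$. Let $A_1,A_2,\dots$ be i.i.d.\ complex matrices, independent of the $G_t$, whose law may depend on $N$ in any way. Put
\begin{equation}
X_t=A_t+\sigma G_t,\qquad Y_{s,t}=X_t\cdots X_{s+1},\qquad Y=Y_{0,M}.
\end{equation}
We call the eigenvalues $x_1\ge\dots\ge x_N$ of $\log Y^\dagger Y$ the \emph{levels} of $Y$. The Lyapunov exponents are the deterministic numbers $\lambda_j=\lim_{M\to\infty}x_j/2M$.

Let $W$ be Hermitian BM, normalised by $\E[\Tr SW(w)]^2=w\Tr S^2$ for Hermitian $S$. Let $\xi^{(L)}_{-L}\le\dots\le\xi^{(L)}_L$ be the eigenvalues of $\diag(-L,\dots,L)+W(w)$. For $w>0$ and $L\to\infty$ they converge to the determinantal process with kernel~\cite{Johansson,KT}
\begin{equation}\label{kernel}
K_w(\xi,\zeta)=\frac1\pi\,\mathrm{Re}\sum_{n\in\mathbb Z}\frac{e^{-2\pi^2wn(n-1)+i\pi(\zeta+(2n-1)\xi)}}{2\pi wn+i(\zeta-\xi)} .
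\end{equation}
This is the interpolating bulk kernel of~\cite{ABK}, with squared width-to-spacing ratio $w$. We will see that the labelled points converge in law as well, and we call the limit $(\xi_j)_{j\in\mathbb Z}$. For $w=0$ it is the picket fence $\xi_j=j$.

\begin{theorem}
Fix $\alpha,\sigma,\varepsilon>0$ and assume $\|A_t\|\le\alpha$ almost surely. There are a constant $C=C(\alpha,\sigma,\varepsilon)$ and, for large $N$, deterministic sets $\mathcal K_N$ of at least $(1-\varepsilon)N$ indices such that the following holds for every sequence $k=k_N\in\mathcal K_N$ as $N\to\infty$.
\begin{enumerate}
\item[(i)] We have $C^{-1}\le N(\lambda_k-\lambda_{k+1})\le C$. For each fixed $j\in\mathbb Z$,
\[
\frac{\lambda_{k+j}-\lambda_{k+j+1}}{\lambda_k-\lambda_{k+1}}\longrightarrow1 .
\]
\item[(ii)] Let $M=M_N$ and $\Delta=2M(\lambda_k-\lambda_{k+1})$. If $1/\Delta\to w\in[0,\infty)$, then for each fixed $m$, in distribution,
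\[
\Big(\frac{x_{k-j}-x_k}{\Delta}\Big)_{|j|\le m}\longrightarrow(\xi_j-\xi_0)_{|j|\le m}.
\]
\end{enumerate}
\end{theorem}

By (i), the critical regime $0<w<\infty$ is $M\sim N$, and $w=0$ corresponds to $M\gg N$. The noise strength does not appear in the limit, because the spacing of the levels determines their width.

Some noise is needed, since diagonal factors with independent entries give independent levels. Exceptional indices are needed too, since a constant Hermitian $A_t>0$ with a wide spectral gap gives a Lyapunov gap of order one. We consider differences because a random scalar factor in $A_t$ can move all levels together.

The mechanism is as follows. Condition on the evolution of a $k$-dimensional subspace. On the quotient by this subspace, each step is a known matrix plus fresh Ginibre noise. A vector in the quotient consists of a part inherited from its initial value and parts injected by the noise. If the inherited part becomes negligible, the Gram matrix of several vectors performs an isotropic BM.

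The main task is to prove this loss of memory for weak noise, where it fails at spectral gaps. It comes from the divergence of the harmonic series. At a typical index about $N/s$ directions grow at the same rate up to time $s$, and the noise feeds them for all $s$ at once.

\section{Volume Growth}

After dividing by $\sigma$ we may take $\sigma=1$ and $\alpha\ge1$. It suffices to discard an absolute multiple of $\varepsilon N$ indices, so we assume $\varepsilon N\le k\le(1-2\varepsilon)N$. Constants $c,C$ never depend on $N$, on $k$, on the law of $A_t$, or on initial data. Block lengths $T$ are fixed while $N\to\infty$, except in Lemma~\ref{volume}. We write $\tr=N^{-1}\Tr$ for matrices of any size. An event holds \emph{w.o.p.}\ if it fails with probability $O(N^{-D})$ for every $D$.

For a flag $E^1\subset\dots\subset E^N$ independent of the factors, let $E^j_t=Y_{0,t}E^j$. Let $\ell_t(j)$ be the logarithm of the squared volume expansion of $Y_{0,t}$ on $E^j$, and put
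\[
\Lambda_j=2(\lambda_1+\dots+\lambda_j),\qquad y_j=\ell_M(j)-\ell_M(j-1).
\]
The first three lemmas hold for Gaussian entries of variance $\tau/N$ with $\frac12\le\tau\le1$.

\begin{lemma}\label{rect}
Let $F$ be an $(m+d)\times m$ Gaussian matrix plus a fixed matrix of norm at most $\alpha$, where $m+d\le N$ and $d\ge\log^2N$. Then $s_{\min}(F)\ge c(d/N)^2$ w.o.p.
\end{lemma}

\begin{proof}
We may take $d=2d'$. Let $F_0$ consist of the first $m+d'$ rows and $F_1$ of the rest. Now $\Tr(F_0^\dagger F_0)^{-1}$ is the sum of the inverse squared distances of each column from the span of the others~\cite{TV}. Each distance is the norm of a shifted Gaussian vector in $\mathbb C^{d'+1}$, so the sum is at most $CN^2/d$ w.o.p. Hence the right singular vectors of $F_0$ with singular value below $cd/N$ span a space $\mathcal U$ of dimension at most $d'/2$.

For a unit vector $u$ we have $\Prob(|F_1u|\le2\eta)\le(C\eta^2N/d)^{d'}$. A net of $(C/\eta)^{d'}$ points, with $\eta=cd/N$, gives $s_{\min}(F_1|_{\mathcal U})\ge cd/N$ w.o.p. For a unit vector $u=u_1+u_2$ with $u_1\in\mathcal U$ and $u_2\perp\mathcal U$, it follows that
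\[
|Fu|\ge\max\{c(d/N)|u_2|,\ c(d/N)|u_1|-C|u_2|\}\ge c'(d/N)^2.\qedhere
\]
\end{proof}

Consequently, for fixed $E$ with $\dim E\le(1-\varepsilon)N$, both $\|X_t\|$ and $\|(X_t|_E)^{-1}\|$ are at most $C$ w.o.p. The distance formula bounds the moments of the latter polynomially in $N$, so all fixed moments of both are bounded. Hence $|\lambda_j|\le C$ for $j\le(1-\varepsilon)N$. These moment bounds make the exceptional events negligible in all expectations below.

\begin{lemma}\label{volume}
For $j\le(1-\varepsilon)N$, every $T$ and every initial flag,
\[
|\E\ell_T(j)-T\Lambda_j|\le CN,\qquad \E|\ell_T(j)-T\Lambda_j|^2\le CN^2T,
\]
with $C$ independent of $T$. For a stationary flag, $\E\ell_T(j)=T\Lambda_j$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the top $j$ right singular vectors of $Y_{1,T}$. Then
\[
\log|\det\Pi X_1|_{E^j}|^2\le\ell_T(j)-\log\|{\wedge}^jY_{1,T}\|^2\le2j\log\|X_1\|.
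\]
For a $j\times j$ Gaussian $G$, the function $z\mapsto\E\log|\det(zB+G)|^2$ is subharmonic and radial. So the left side has mean at least $\E\log|\det G|^2\ge-CN$. Thus $\E\ell_T(j)$ is within $CN$ of $\E\log\|{\wedge}^jY_{1,T}\|^2$ for every flag.

A stationary flag exists by compactness. For it $\E\ell_T(j)$ is linear in $T$, and letting $T\to\infty$ identifies the slope as $\Lambda_j$. This proves the statements on means. They show that the martingale $\E[\ell_T(j)\mid X_1,\dots,X_t]$ has increments $\ell_t(j)-\ell_{t-1}(j)-\Lambda_j+O(N)$, whose $L^2$ norm is $O(N)$.
\end{proof}

Compare~\cite{HJ} for a related estimate with i.i.d.\ entries. Next, let $B_t$ be $n\times n$ matrices with $n\le N$ and $\|B_t\|\le C$, and let $g_t$ be independent $n\times n$ Gaussian matrices. Define
\begin{equation}\label{Phi}
\Phi_t(\Theta)=\E(B_t+g_t)^\dagger\Theta(B_t+g_t)=B_t^\dagger\Theta B_t+\tau\tr(\Theta)I .
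\end{equation}
We put $\Phi_{s,t}=\Phi_{s+1}\circ\dots\circ\Phi_t$ and $B_{s,t}=B_t\cdots B_{s+1}$.

\begin{lemma}\label{step}
For a fixed Hermitian $\Theta$ and a fixed $n\times L$ matrix $V$ with $L\le n$, w.o.p.
\[
\big\|V^\dagger[(B_t+g_t)^\dagger\Theta(B_t+g_t)-\Phi_t(\Theta)]V\big\|\le C\|\Theta\|\|V\|^2\sqrt{(L+\log^2N)/N}.
\]
\end{lemma}

\begin{proof}
For one unit vector in $\mathbb C^L$, Bernstein's inequality bounds the probability of a deviation $u\|\Theta\|\|V\|^2$ by $Ce^{-cN\min(u,u^2)}$. Take a union bound over a $\frac14$-net.
\end{proof}

We now show that noise increases the volume growth macroscopically at almost every index. Primes refer to the product with $\tau=\frac12$. The use of subharmonicity goes back to Herman~\cite{Herman}, and the renewal sum below is familiar from pinning models~\cite{Giacomin}.

\begin{proposition}\label{sens}
$\Lambda_k-\Lambda'_k\ge cN$ for all but $O(\varepsilon N)$ indices $k$.
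\end{proposition}

\begin{proof}
Write $X_t=X'_t+G''_t/\sqrt2$ with independent Ginibre matrices $G''_t$. The $\lambda'_j$ with $j\le(1-\varepsilon)N$ are monotone and bounded. By the Hardy--Littlewood maximal inequality, all but $\varepsilon N$ indices satisfy
\begin{equation}\label{lip}
\lambda'_k-\lambda'_{k+d}\le Cd/N\qquad\text{for all }d\le\varepsilon N.
\end{equation}
Fix such a $k$. Let a stationary flag evolve under $X'_t$, and let $P_t$ project onto its $k$-dimensional member. The matrices
\[
X''_t=X'_t+P_t^\perp G''_tP_{t-1}^\perp/\sqrt2
\]
agree with $X_t'$ on the range of $P_{t-1}$. On the quotient they act as $B_t+g_t$, with $B_t=P_t^\perp X'_tP_{t-1}^\perp$ and $\tau=\frac12$.

Expanding~\eqref{Phi} gives $\Phi_{0,T}(I)\ge ZI$, where
\[
Z=\sum_m\ \sum_{0=t_0<\dots<t_m=T}\ \prod_{i=1}^m\tfrac12\tr\big(B_{t_{i-1}+1,t_i}^\dagger B_{t_{i-1}+1,t_i}\big)\ \ge\ \varepsilon^T .
\]
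Consider a factor with $t_i-t_{i-1}=s$. In bases adapted to the flag, the product of the $B_t$ is triangular. Keep its first $d=\lfloor\varepsilon N/s\rfloor$ diagonal entries and use the inequality of arithmetic and geometric means. By stationarity and~\eqref{lip}, the logarithm of the factor has mean at least
\[
\log(d/2N)+2(s-1)\lambda'_{k+d}\ge2s\lambda'_k+\log(c/s).
\]
Since $\log Z$ is convex in these logarithms, Jensen's inequality gives
\[
\E\log Z\ge2T\lambda'_k+\log\sum_m\ \sum_{s_1+\dots+s_m=T}\ \prod_i\frac c{s_i}.
\]
The last sum has generating function $[1+c\log(1-z)]^{-1}$, which has a pole inside the unit disc. We may therefore fix $T$ such that the sum exceeds $e^3$.

Take $D=\lfloor\delta N\rfloor$ orthonormal vectors $V_0$ in the quotient, and let $V_t=(B_t+g_t)V_{t-1}$. For a small fixed $\delta\le\varepsilon$, applying Lemma~\ref{step} $T$ times gives $V_T^\dagger V_T\ge Z-C^T\sqrt\delta\ge Z/2$ w.o.p. Hence $\E\log\det V_T^\dagger V_T\ge D(2T\lambda'_k+1)$. This holds for any $V_0$ independent of $g_1,\dots,g_T$, so we can sum over consecutive blocks. The product of the $X''_t$ thus expands a squared $(k+D)$-volume at mean rate at least
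\[
\Lambda'_k+2D\lambda'_k+D/T\ge\Lambda'_{k+D}+D/T .
\]

Given the flag and all $X'_t,X''_t$, the differences $X_t-X''_t$ are jointly invariant under a phase. The function $z\mapsto\log\|{\wedge}^{k+D}\prod_t(X''_t+z(X_t-X''_t))\|$ is subharmonic. So the product of the $X_t$ grows at least as fast in the mean, and $\Lambda_{k+D}-\Lambda'_{k+D}\ge D/T$. The shift $D$ is the same for all $k$.
\end{proof}

\section{Loss of Memory}

From now on $\tau=1$. Fix $k$, put $n=N-k$, and let $P_t$ project onto $E^k_t$. Let $Y^-_{s,t}=P_t^\perp Y_{s,t}P_s^\perp$ be the map induced on the quotient. Let $r_{s,t}$ be its expansion factor on the line $E_s^{k+1}\ominus E_s^k$. Define
\[
h_{s,t}=2\log\|Y^-_{s,t}\|+2\log\|(Y_{s,t}|_{E_s^{k+1}})^{-1}\| .
\]
Then $r$ is multiplicative, $h$ is subadditive, and
\begin{equation}\label{hr}
r_{s,t}^2\le\|Y^-_{s,t}\|^2\le e^{h_{s,t}}r_{s,t}^2 .
\end{equation}
A rare string of factors can open a temporary gap near $k$ and make $h$ large. At most indices such strings are rarer than any prescribed exponential in their length.

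\begin{proposition}\label{rare}
Fix $\theta,\delta>0$. Outside a bounded number of intervals containing $O(\varepsilon N)$ indices,
$\E e^{\theta h_{0,s}}\le Ce^{\delta s}$ for all $s$ and all initial flags.
\end{proposition}

\begin{proof}
By subadditivity and independence it is enough to find one $T$ with $\E e^{\theta h_{0,T}}\le e^{\delta T}$ for all initial flags.

Let $z_i$ be the levels of $Y_{1,T}$, and let $\Pi_i$ project onto its top $i$ right singular vectors. Lemma~\ref{rect} applies to $\Pi_{k+1+d}X_1|_{E^{k+1}}$ and to the adjoint of $\Pi_{k-d}X_1|_{E^k}$. The first application gives $s_{\min}(Y_{0,T}|_{E^{k+1}})\ge c(d/N)^2e^{z_{k+1+d}/2}$. By the second, for every unit vector $u$ there is $f\in E^k$ with $|f|\le C(N/d)^2$ and $\Pi_{k-d}X_1(u+f)=0$. So $\|Y^-_{0,T}\|\le C(N/d)^2e^{z_{k+1-d}/2}$. Together, w.o.p.,
\begin{equation}\label{hbound}
h_{0,T}\le z_{k+1-d}-z_{k+1+d}+8\log(N/d)+C .
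\end{equation}

Truncate the $z_i$ to $[-C_1T,C_1T]$, where $C_1$ is so large that w.o.p.\ this has no effect for $i\le(1-\varepsilon)N$. Fix $j_0$ with $2^{-j_0}\le\varepsilon/4$. For $j\ge j_0$, take the dyadic cell of length $2^{-j}$ containing $k/N$, together with its two neighbours. Let $\omega_j(k)$ be the oscillation of the truncated $z_i$ for $i/N$ in these cells. By~\eqref{hbound} there is $C_0\ge1$, independent of $T$, such that w.o.p.
\[
h_{0,T}\le\chi_T(k):=\min_{j_0\le j\le J(T)}\big(\omega_j(k)+C_0j\big),\qquad J(T)=j_0+\lceil2C_1T\rceil .
\]
We always have $\chi_T\le C_0J(T)$. By monotonicity of the $z_i$, the fraction of $k$ with $\omega_j(k)>1$ is at most $CT2^{-j}$. Summing over $j$ gives the deterministic bound
\begin{equation}\label{budget}
\frac1N\sum_ke^{\chi_T(k)/2C_0}\le CT .
\end{equation}

We use this bound on several time scales $T_1\ll T_2\ll\cdots$, each dividing the next. Let $U_1=\chi_{T_1}$. On a block of length $T_{l+1}$, let $U_{l+1}$ be $\chi_{T_{l+1}}$ plus the sum of the copies of $U_l$ on its $T_{l+1}/T_l$ sub-blocks. Subadditivity gives $l\,h_{0,T_l}\le U_l(k)$ w.o.p. Put $f_l(k)=\E e^{U_l(k)/2C_0}$.

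The copies of $U_l$ are independent, and constant in $k$ on each cell of length $2^{-J(T_l)}$. So by~\eqref{budget} the average of $f_{l+1}$ over such a cell is at most $CT_{l+1}2^{J(T_l)}f_l^{T_{l+1}/T_l}$. By Markov's inequality, outside a fraction $2^{-l}\varepsilon$ of the indices,
\[
\frac{\log f_{l+1}(k)}{T_{l+1}}\le\frac{\log f_l(k)}{T_l}+\frac{\log(CT_{l+1}2^{J(T_l)+l}/\varepsilon)}{T_{l+1}} .
\]
Likewise $f_1\le CT_1/\varepsilon$ outside a fraction $\varepsilon$. If the $T_l$ grow fast enough, then $\log f_l\le\delta T_l/2$ on the remaining cells. Take $T=T_l$ with $l\ge2C_0\theta$.
\end{proof}

Let $\B$ be the $\sigma$-algebra generated by $E^k$, all $A_t$ and all $G_tP_{t-1}$. It determines all the spaces $E^k_t$. Given $\B$, the restrictions of $G_t$ to $(E^k_{t-1})^\perp$ are still independent Gaussian matrices. In $\B$-measurable orthonormal bases we therefore have
\[
Y^-_{t-1,t}=B_t+g_t,\qquad B_t=P_t^\perp A_tP_{t-1}^\perp ,
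\]
with $g_t$ independent of $\B$. Thus $B_{s,t}=\E[Y^-_{s,t}\mid\B]$ propagates the inherited part of a vector. With these $B_t$ in~\eqref{Phi}, put
\[
\Omega_t=\Phi_{t,M}(I),\qquad c_t=\tr\Omega_t,\qquad R=N^{1/100}.
\]
We call $k$ \emph{regular} if, for every $M\le N^2$ and every initial flag, the event
\begin{equation}\label{H}
\|\Omega_t\|\le Rc_t\qquad\text{for all }0\le t\le M
\end{equation}
has probability at least $1-N^{-20}$. On this event no direction has much larger expected future growth than a random direction.

\begin{proposition}\label{memory}
For all but $O(\varepsilon N)$ indices $k$, every index within $3\log^2N$ of $k$ is regular.
\end{proposition}

\begin{proof}
We use Proposition~\ref{sens} once and Proposition~\ref{rare} twice. The difference $\Lambda_k-\Lambda_k'$ has bounded increments, and Proposition~\ref{rare} excludes boundedly many intervals. So their conclusions extend to the required neighbourhoods, and it suffices to prove regularity at an index $k$ where they hold.

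\emph{Step 1: two derivatives.} Fix $T$. For $1\le t\le T$ let $F=Y_{t,T}X_t|_{E^k_{t-1}}$ and
\[
\kappa_t=\tr(F^\dagger F)^{-1},\qquad\beta_t=\tr\big(P_T^\perp Y_{t,T}Y_{t,T}^\dagger\big).
\]
For a holomorphic family of matrices $F$ with range projection $P$,
\[
\partial\bar\partial\log\det F^\dagger F=\Tr\big[(F^\dagger F)^{-1}(\partial F)^\dagger P^\perp\partial F\big].
\]
Let $\E_t$ integrate over $G_t$ only. Let $b$ be a unit vector not depending on $G_t$, and multiply the variance of the row $b^\dagger G_t$ by $\tau$. The heat equation gives, at $\tau=1$,
\begin{equation}\label{heat}
\partial_\tau\E_t\,\ell_T(k)=\E_t\big[\kappa_t|P_T^\perp Y_{t,T}b|^2\big]\le1 .
\end{equation}
To see the inequality, note that $\E_t\ell_T(k)$ is convex in $\log\tau$ by subharmonicity. The maximal minors of $F$ are affine in the row, so the slope at infinity is at most one.

Averaging~\eqref{heat} over an orthonormal basis gives $\E_t[\kappa_t\beta_t]\le1$. Resampling one column of $G_t|_{E^k_{t-1}}$ changes $(F^\dagger F)^{-1}$ and $P_T^\perp$ by rank at most two. It thus changes $\kappa_t\beta_t$ by $O(1/N)$ in $L^2$. The Efron--Stein inequality gives
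\begin{equation}\label{ES}
\E(\kappa_t\beta_t-1)_+\to0 .
\end{equation}

Now multiply the variance of all the noise by $\tau$. Then $\E\ell_T(k)$ is again convex and nondecreasing in $\log\tau$, with derivative $N\sum_t\E\kappa_t\beta_t$ at $\tau=1$. Comparing with $\tau=\frac12$ by Lemma~\ref{volume} and Proposition~\ref{sens}, we obtain
\begin{equation}\label{kb}
\sum_{t=1}^T\E\kappa_t\beta_t\ge cT-C,
\end{equation}
with $c,C$ independent of $T$.

\emph{Step 2: one block.} Let $v_0\perp E^k$ be a unit vector. Let $v_t$ be the direction of $B_tv_{t-1}$, or any unit vector orthogonal to $E^k_t$ if $B_tv_{t-1}=0$. Put
\[
\Psi_t=|Y^-_{t,T}B_tv_{t-1}|^2,\qquad\Psi_t^+=|Y^-_{t,T}(B_t+g_t)v_{t-1}|^2 .
\]
Telescoping gives $|B_{0,T}v_0|^2=|Y^-_{0,T}v_0|^2\prod_t\Psi_t/\Psi_t^+$. W.o.p.\ we have $\Psi_t^+=\Psi_t+\beta_t+o(1)$ by Lemma~\ref{step}, and $\Psi^+_t\ge c^T$ by Lemma~\ref{rect}. With $\pi_t=\beta_t/(\Psi_t+\beta_t)$ and~\eqref{hr}, this yields w.o.p.
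\begin{equation}\label{drift}
\log\frac{|B_{0,T}v_0|^2}{r_{0,T}^2}\le h_{0,T}+1-\sum_{t=1}^T\pi_t .
\end{equation}

Taking $b$ parallel to $A_tv_{t-1}$ in~\eqref{heat} gives $\E\kappa_t\Psi_t\le\alpha^2$. Let $T$ be large and choose $t$ uniformly at random. By~\eqref{ES} and~\eqref{kb}, $\kappa_t\beta_t\ge c$ with probability at least $c$. By Markov's inequality, $\kappa_t\Psi_t>2\alpha^2/c$ with probability at most $c/2$. Hence $\sum_t\E\pi_t\ge c_*T$ for large $N$, where $c_*>0$ does not depend on $T$.

Proposition~\ref{rare} with $\theta=1$ and $\delta=c_*/2$ gives $\E h_{0,T}\le c_*T/2+C$. We fix $T$ so large that the right side of~\eqref{drift} has mean at most $-1$, for all initial flags and all $v_0$.

\emph{Step 3: many blocks.} The right side of~\eqref{drift} is bounded w.o.p. Apply Azuma's inequality to consecutive blocks, and sum over $v_0$ in a basis. We obtain a constant $C_2$ such that
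\begin{equation}\label{long}
\Prob\big(\|B_{t,s}\|^2>N^{-3}r_{t,s}^2\big)\le N^{-30}\qquad\text{if }C_2\log N\le s-t\le N^2 .
\end{equation}

Put $c_{M+1}=1$. Iterating~\eqref{Phi} gives $\Omega_t=\sum_{s=t}^Mc_{s+1}B_{t,s}^\dagger B_{t,s}$. From $\Omega_s\ge c_{s+1}I$ we get $c_t\ge c_{s+1}\tr\Phi_{t,s}(I)$. Choose the line $E_t^{k+1}\ominus E_t^k$ afresh and uniformly at time $t$. Then $\tr\Phi_{t,s}(I)=(n/N)\,\E[r_{t,s}^2\mid\B]$, and so
\[
\frac{\|\Omega_t\|}{c_t}\le C\sum_{s=t}^M\frac{\|B_{t,s}\|^2}{\E[r_{t,s}^2\mid\B]} .
\]

By~\eqref{long}, a term with $s-t\ge C_2\log N$ exceeds $2N^{-3}$ with probability at most $2N^{-30}$. For the other terms, use $B_{t,s}=\E[Y^-_{t,s}\mid\B]$, \eqref{hr} and the Cauchy--Schwarz inequality. They bound each term by $\E[e^{h_{t,s}}\mid\B]$. By Proposition~\ref{rare} with $\theta=10^4$ and $\delta=1/C_2$, its $\theta$-th moment is $O(N)$. So it exceeds $N^{1/200}$ with probability $O(N^{-49})$. A union bound over $s$ and $t$ proves~\eqref{H}.
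\end{proof}

\section{Unfolding}

Let $k$ be regular, let $M\le N^2$, and let $M/N$ be bounded below. Let $V_0$ be an orthonormal basis of $E^{k+L}\ominus E^k$, and put
\[
V_t=Y^-_{0,t}V_0,\qquad H_t=V_t^\dagger\Omega_tV_t .
\]
Given $\B$, this is a martingale of positive $L\times L$ matrices. It ends at the Gram matrix $H_M=V_M^\dagger V_M$, so that $\log\det H_M=\ell_M(k+L)-\ell_M(k)$.

\begin{proposition}\label{window}
Condition on $\B$ and assume~\eqref{H}. There is a $\B$-measurable number $\hat\Delta\ge cM/N$, not depending on $L$, with the following properties.
\begin{enumerate}
\item[(a)] For $L\le2N^{9/10}$, the conditional $L^2$ norm satisfies
\[
\big\|\log\det H_M-\log\det H_0+\tfrac12\hat\Delta L^2\big\|_2\le CN^{-1/100}\hat\Delta L^2+C(\hat\Delta L)^{1/2}.
\]
\item[(b)] Let $L$ be fixed, let the initial flag be Haar distributed, and let $\hat\Delta\to\Delta_\infty<\infty$. Then $nH_M/\Tr\Omega_0$ converges in law to the solution at time $\Delta_\infty$ of
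\begin{equation}\label{SDE}
dH=H^{1/2}\,dW\,H^{1/2},\qquad H(0)=I .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{Phi} and~\eqref{H},
\begin{equation}\label{cond}
c_tI\le\Omega_{t-1}\le CRc_tI .
\end{equation}
Define the positive functional $\langle\Theta\rangle_t=\tr\Phi_{0,t}(\Theta)/c_0$. It satisfies $\langle\Omega_t\rangle_t=1$.

Suppose $m_-\Omega_t\le\Theta\le m_+\Omega_t$, which implies $\langle\Theta\rangle_t\in[m_-,m_+]$. Put $m=\tr\Theta/c_t$. Then
\[
\Phi_t(\Theta)-m_-\Omega_{t-1}\ge(m-m_-)c_tI\ge\frac{m-m_-}{CR}\,\Omega_{t-1},
\]
and similarly from above. Each step therefore shrinks $m_+-m_-$ by the factor $1-1/CR$. After $R^2$ steps the width is smaller than any power of $N$.

Let $\eta=CRN^{-1/20}$ and $0\le\Theta\le\Omega_s$. Apply Lemma~\ref{step} to $V=V_{s-1}H_{s-1}^{-1/2}$, for which $\|V\|^2\le1/c_s$. It shows that w.o.p.\ $V_s^\dagger\Theta V_s-V_{s-1}^\dagger\Phi_s(\Theta)V_{s-1}$ lies between $\pm\eta H_{s-1}$. In particular $H_s-H_{s-1}$ does. Going back $\lceil R^2\rceil$ steps, we find for $t\ge\lceil R^2\rceil$ and each $\B$-measurable $0\le\Theta\le\Omega_t$ that w.o.p.
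\begin{equation}\label{iso}
\big\|H_t^{-1/2}V_t^\dagger\Theta V_tH_t^{-1/2}-\langle\Theta\rangle_tI\big\|\le CR^2\eta .
\end{equation}

Now let $\Gamma_t=H_{t-1}^{-1/2}(H_t-H_{t-1})H_{t-1}^{-1/2}$. By Lemma~\ref{step}, w.o.p.
\begin{equation}\label{small}
\|\Gamma_t\|^2\le CR^2(L+\log^2N)/N .
\end{equation}
With $V=V_{t-1}H_{t-1}^{-1/2}$, put $Q=V^\dagger V$ and $Q'=V^\dagger B_t^\dagger\Omega_t^2B_tV$. For Hermitian $S$, Wick's theorem gives
\[
N\,\E\big[(\Tr S\Gamma_t)^2\mid\B,V_{t-1}\big]=2\Tr(SQSQ')+\tr(\Omega_t^2)\Tr(SQSQ).
\]
Both $c_tI$ and $B_t^\dagger\Omega_t^2B_t/(Rc_t)$ lie between $0$ and $\Omega_{t-1}$, and $\tr\Omega_t^2\le Rc_t^2$. So the right side is always at most $3R\Tr S^2$. For $t>\lceil R^2\rceil$, \eqref{iso} shows that w.o.p.\ it equals $(\gamma_t+O(N^{-1/100}))\Tr S^2$, where
\[
\gamma_t=2\langle I\rangle_{t-1}\langle B_t^\dagger\Omega_t^2B_t\rangle_{t-1}+\langle I\rangle_{t-1}^2\tr\Omega_t^2\le3R .
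\]

Let $q=c_t\langle I\rangle_{t-1}$, so that $\langle B_t^\dagger\Omega_tB_t\rangle_{t-1}=1-q$. Since $B_t^\dagger B_t\le\alpha^2I$, the Cauchy--Schwarz inequality gives $\gamma_t\ge2(1-q)^2/\alpha^2+q^2\ge c$. We set $\hat\Delta=N^{-1}\sum_{t=1}^M\gamma_t$.

For (a), expand $\log\det(I+\Gamma_t)=\Tr\Gamma_t-\frac12(1+O(\eta))\Tr\Gamma_t^2$. The martingale $\sum_t\Tr\Gamma_t$ has variance $O(\hat\Delta L)$. The sum $\sum_t\Tr\Gamma_t^2$ has compensator $\hat\Delta L^2(1+O(N^{-1/100}))$. By~\eqref{small} it differs from this by $O(\sqrt M R^2L^2N^{-1}\log^2N)$ in $L^2$.

For (b), a Haar frame is an orthonormalised Gaussian frame. Lemma~\ref{step} with $B_t=0$ therefore gives, w.o.p.,
\begin{equation}\label{start}
H_0=n^{-1}\Tr\Omega_0\,(I+O(\eta)).
\end{equation}
In the time $N^{-1}\sum_{s\le t}\gamma_s$, the martingale $H_t$ has vanishing jumps and asymptotically the covariance of~\eqref{SDE}. That equation is well posed and stays in the positive cone. The diffusion approximation theorem~\cite[Theorem 7.4.1]{EK}, localised to compact subsets of the cone, gives the claim.
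\end{proof}

The random time $\hat\Delta$ is identified by comparing small and large $L$. Define
\[
\mathcal D_k(L)=2\ell_M(k+L)-\ell_M(k)-\ell_M(k+2L)=\sum_{j=1}^L(y_{k+j}-y_{k+L+j}).
\]
Take second differences in (a). On the event~\eqref{H}, in conditional $L^2$, for $L\le N^{9/10}$ and fixed $j\ge1$,
\begin{align}
\mathcal D_k(L)&=\hat\Delta L^2\big(1+O(N^{-1/100})\big)+O\big((\hat\Delta L)^{1/2}\big)+O(L\log N),\label{DL}\\
y_{k+j}-y_{k+j+1}&=\hat\Delta(1+o(1))+O(\hat\Delta^{1/2})+O(\log N).\label{yj}
\end{align}
The last terms come from $H_0$ through~\eqref{cond}. For a Haar flag, \eqref{start} replaces $\log N$ in them by $\eta$.

Take $L=d=\lfloor N^{9/10}\rfloor$, and put $\mu=(2\Lambda_{k+d}-\Lambda_k-\Lambda_{k+2d})/d^2$. By Lemma~\ref{volume}, $\mathcal D_k(d)=M\mu d^2+O(N\sqrt M)$ in $L^2$. This error is small compared with $\hat\Delta d^2\ge cMN^{4/5}$. So~\eqref{DL} gives $\mu\ge c/N$ and
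\begin{equation}\label{clock}
\hat\Delta/(M\mu)\to1\quad\text{in }L^1,
\end{equation}
uniformly in the initial flag. Here we set $\hat\Delta=0$ if~\eqref{H} fails. That event is negligible, since $\ell_M(j)=O(N^3)$ in $L^2$.

Now take $M=N^2$ and a stationary flag in~\eqref{yj}. Taking expectations gives
\begin{equation}\label{gap}
2(\lambda_{k+j}-\lambda_{k+j+1})=(1+o(1))\mu\qquad\text{for each fixed }j\ge1 .
\end{equation}

Let $\mathcal K_N$ consist of the indices of Proposition~\ref{memory} at which $N(\lambda_k-\lambda_{k+1})\le C$. For large $C$ this last condition removes at most $\varepsilon N$ indices, because the gaps have bounded sum. Applying~\eqref{gap} at the regular index $k-j'$, for any fixed $j'$, proves part (i) of the Theorem.

\section{Bulk Statistics}

It remains to relate the Gram matrices to the levels of $Y$. Let the flag be Haar distributed. For $i<j$, the matrix $Y$ induces a map $E^j/E^i\to YE^j/YE^i$. Label its levels $x^{(i,j]}_{i+1}\ge\dots\ge x^{(i,j]}_j$. For $(i,j]=(k,k+L]$ they are the eigenvalues of $\log H_M$.

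Let $m=j-i$. The $m\times m$ unitary matrix $U$ relating the induced flag to the right singular vectors is Haar distributed. Let $U_l$ be its upper left $l\times l$ corner. The two projection arguments that gave~\eqref{hbound} show that
\begin{equation}\label{xy}
\max_{i<l\le j}|x_l^{(i,j]}-y_l|\le2\max_l\log(2\|U_l^{-1}\|).
\end{equation}
Write the first $l$ columns of $U$ as an orthonormalised Gaussian frame. One sees that the right side is at most $C\log m$ with probability $1-m^{-2}$, and that it is tight for fixed $m$.

\begin{lemma}\label{local}
Let $k/N$ stay in a compact subset of $(0,1)$, and suppose that for some $c>0$
\begin{equation}\label{spread}
\lim_{L_1\to\infty}\liminf_{N\to\infty}\Prob\big(\mathcal D_k(L),\mathcal D_{k-2L}(L)\ge cL^2\text{ for all }L_1\le L\le\log^2N\big)=1 .
\end{equation}
Let $k-i$ and $j-k$ both be $L+O(1)$. As first $N\to\infty$ and then $L\to\infty$,
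\[
x_k-x_k^{(i,j]}-\log\frac{N-k}{k}\longrightarrow0\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Shrink $(0,N]$ to the final window one index at a time, keeping $k-i$ and $j-k$ comparable. Write $d$ for the one of these two numbers that is about to decrease, and $z_l$ for the current levels. Combine~\eqref{xy} with~\eqref{spread} at the scale $\lfloor\log^2d\rfloor$. With probability tending to one, every stage satisfies
\begin{equation}\label{sparse}
|z_l-z_k|\ge c'\log^2d\qquad\text{whenever }|l-k|\ge2\log^2d .
\end{equation}
We stop the procedure if~\eqref{sparse} fails.

Consider a step that lowers $j$. It compresses a matrix with eigenvalues $e^{z_l}$ to a uniformly random hyperplane. The new levels $z_l'\in[z_{l+1},z_l]$ are then the zeros of
\[
\psi(x)=\sum_l\frac{e_l}{1-e^{z_l-x}},
\]
where the $e_l$ are fresh independent exponential variables of mean one, cf.~\cite{Baryshnikov}. Moreover, $\psi<0$ on the intervals $(z'_l,z_l)$ and $\psi>0$ on the intervals $(z_{l+1},z'_l)$. Outside probability $Cd^{-2}$, all $e_l$ are at most $\log^2d$ and, by~\eqref{sparse},
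\[
\psi(x)=d\big(1+O(d^{-1/3})\big)-\sum_{l:\,|z_l-z_k|\le4}\frac{e_l}{z_l-x}\qquad\text{for }|x-z_k|\le3 .
\]

The sum has $O(\log^2d)$ terms. So in this range $\psi$ is negative only within $Cd^{-1}\log^4d$ of a level. Group the levels into clusters, cutting at every gap of at least $d^{-1/2}$. Near one cluster the others contribute $O(d^{1/2}\log^4d)$. Boole's identity states that
\[
\big|\{x:\textstyle\sum_le_l/(z_l-x)>u\}\big|=\textstyle\sum_le_l/u\qquad(u>0),
\]
and we apply it to each cluster. For a smooth $f$ with bounded derivatives and $f'$ supported within $2$ of $z_k$, we obtain
\begin{equation}\label{boole}
\sum_{l<j}[f(z_l)-f(z'_l)]=\int_{\psi<0}f'=\frac1d\sum_le_lf'(z_l)+O(d^{-5/4}).
\end{equation}
A step that raises $i$ compresses the inverse matrix. It is described in the same way, with $z_l$ replaced by $-z_l$.

Let a reference point $\zeta$ start at $x_k$. Let it move by $-1/d$ when $j$ is lowered and by $+1/d$ when $i$ is raised. Fix $0<\delta<1$ and a smooth monotone $f$ that rises from $0$ to $1$ on $[0,\delta]$. Consider
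\[
\mathcal F=\sum_l\big[f(z_l-\zeta)-1_{\{l\le k\}}\big].
\]
Initially $\mathcal F\le-1$, whereas $\mathcal F\ge0$ whenever $z_k\ge\zeta+\delta$. As long as $|z_k-\zeta|\le\delta$, \eqref{boole} shows that a step changes $\mathcal F$ by
\[
\pm\frac1d\sum_l(1-e_l)f'(z_l-\zeta)+O(d^{-5/4}).
\]
The first term is a martingale difference of variance $O(d^{-2}\log^2d)$. Each value of $d$ occurs at most twice. By Doob's inequality, the maximal change of $\mathcal F$ tends to zero in probability as $L\to\infty$.

The same argument, with $f$ rising on $[-\delta,0]$, excludes $z_k\le\zeta-\delta$. Hence $|z_k-\zeta|\le\delta$ throughout, with probability tending to one. The final value of $\zeta$ is $x_k-\log[(N-k)/k]+o(1)$.
\end{proof}

The logarithm in Lemma~\ref{local} is the one that appears in the local shift $\Delta p$ of~\cite{ABK}.

\begin{proof}[Proof of part (ii) of the Theorem]
Let $k\in\mathcal K_N$. By (i), $M/N$ is bounded below. Suppose first that $M\le N^2$. For a Haar flag, \eqref{DL} and Chebyshev's inequality give $\Prob(\mathcal D_{k'}(L)<cL^2)\le C(L^{-3}+N^{-1/50})$ at every regular index $k'$. So~\eqref{spread} holds at $k-j$ for each fixed $j$. By Lemma~\ref{local}, the differences $x_{k-j}-x_k$, $|j|\le m$, are approximated in probability by those of the window $(k-L-1,k+L]$, as $N\to\infty$ and then $L\to\infty$.

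Let $w>0$, so that $M=O(N)$. Apply Proposition~\ref{window}(b) at the index $k-L-1$, with $2L+1$ vectors. By~\eqref{clock} and~\eqref{gap}, $\hat\Delta\to\Delta_\infty=1/w$ in probability. Up to a common shift, the levels of the window therefore converge to the eigenvalues $z_i$ of $\log H(\Delta_\infty)$.

Up to a deterministic shift, these have density proportional to~\cite{JOC}
\[
\prod_{i<j}(z_i-z_j)\sinh\frac{z_i-z_j}2\ \prod_ie^{-z_i^2/2\Delta_\infty}.
\]
The product of hyperbolic sines is proportional to $\det[e^{jz_i}]_{|i|,|j|\le L}$. By the Harish-Chandra--Itzykson--Zuber formula, this is the eigenvalue density of $\Delta_\infty\diag(-L,\dots,L)+W(\Delta_\infty)$. Dividing by $\Delta_\infty$ gives the points $\xi^{(L)}_j$.

For large $N$, the law of $((x_{k-j}-x_k)/\Delta)_j$ is thus within $o_L(1)$ of the law of $(\xi_j^{(L)}-\xi_0^{(L)})_j$ in the Prokhorov metric. The latter laws therefore form a Cauchy sequence, and both sequences have the same limit.

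To recover the positions from the differences, consider $(2m+1)^{-1}\sum_{|j|\le m}\xi_j^{(L)}$. It has mean zero by symmetry. Its variance is at most $w/(2m+1)$ by the Hoffman--Wielandt and Gaussian Poincar\'e inequalities. Letting $m$ grow shows that the labelled points $\xi_j^{(L)}$ converge in law. Their limit is the process~\eqref{kernel} in increasing order.

Finally let $w=0$, so that $\Delta\to\infty$. If $M\le N^2$, then~\eqref{yj} for a Haar flag, \eqref{clock} and~\eqref{gap} give $(y_{k-j}-y_k)/\Delta\to j$ in probability. By~\eqref{xy}, the levels of a fixed window differ from the $y_l$ by tight random variables, and the claim follows. If $M>N^2$, cut the time into blocks of length between $N^2/3$ and $N^2$. Summing~\eqref{yj} and~\eqref{clock} over the blocks gives the same limit for the $y_l$. Then~\eqref{xy} for the window $(0,N]$ completes the proof, since $\Delta\gg\log N$.
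\end{proof}

\section{Conclusions}

For bounded i.i.d.\ factors with any fixed amount of complex Ginibre noise, almost all of the Lyapunov spectrum is locally a picket fence. At the same indices, the spacings at times $M\sim N$ follow the interpolating kernel of~\cite{ABK}. Isotropy is not assumed for the factors. It emerges among neighbouring Lyapunov directions, as expressed by~\eqref{iso}, and it forces one number $\hat\Delta$ to set both the spacing and the variance of the levels.

The Theorem does not locate the exceptional indices. It does not cover the soft edge, the regime $M\ll N$, or noise that vanishes with $N$. Real or non-Gaussian noise would need new arguments, since we used subharmonicity and the exact independence of the noise on the quotient.

\end{document}
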